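# The Secrecy Capacity of Functional-Repair Storage with Large Repair Degree, for Any Number of Compromised Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed storage systems in which any $k$ nodes recover a file, each node stores $\alpha$ units, and a replacement node downloads $\beta$ units from each of $d$ others. An eavesdropper sees the downloads of any $\ell$ nodes, $1\le\ell<k$, over an unbounded sequence of functional repairs. Pawar, El Rouayheb and Ramchandran bounded the secrecy capacity of such systems and showed that their bound is tight when $d=n-1$ and storage is unconstrained, where $n$ is the number of nodes. We determine the secrecy capacity for all $n$, $\ell$, $\alpha$ and $\beta$ whenever $d\ge\max\{6k,(k+1)^2/4\}$. Assuming only $d\ge 6k$, we determine it for $\alpha\ge(d-\lfloor 5(k-\ell)/6\rfloor)\beta$. The converse covers nonlinear codes whose repair functions depend on the failure history. The matching codes are linear over a fixed finite field. In them, the downloads of any two replacement nodes overlap, even if the two nodes are never active together.

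## I. Introduction

A distributed storage system has to outlive the devices it is built from. A file is spread over $n$ nodes of capacity $\alpha$ so that any $k$ of them determine it. Each node that fails is replaced by a new one, which downloads $\beta$ units from each of $d$ survivors. Dimakis et al. [1] found the largest file that can be maintained under *functional repair*, where the new node need not store the same data as the old one. Wu [2] showed that one finite field suffices for any number of repairs.

Repair traffic is also a source of leakage. Pawar, El Rouayheb and Ramchandran [3], [4] considered an eavesdropper who observes the downloads of $\ell$ nodes. They proved that the *secrecy capacity*, the largest file that can be kept perfectly secret from her, satisfies
$$C_s\le\sum_{i=\ell+1}^{k}\min\{(d-i+1)\beta,\ \alpha\}.\tag{1}$$
They attained this bound for $d=n-1$ in the *bandwidth-limited regime*, where a node may store all the $d\beta$ units it downloads, and they left the general case open. Shah, Rashmi and Kumar [5] removed the restriction on $d$ using product-matrix codes [6].

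For $\alpha<d\beta$, later work has mostly required *exact repair*. Secure minimum-storage codes are studied in [7]–[9], and the secure storage–bandwidth tradeoff in [10]–[13]. The converses in these papers do not cover functional repair. To our knowledge, (1) has remained the best published upper bound in the original model.

As an example, take $n=10$, $k=4$, $d=9$, $\ell=2$, $\alpha=8$ and $\beta=1$. The bound (1) is $13$. Exact repair stores at most $104/9\approx11.56$ units [11], and a rank count for random network coding guarantees $11$. We show that the secrecy capacity is $12$.

The difficulty for $\ell\ge2$ is that the eavesdropper may observe repairs that are far apart in time. To limit what she learns, all the downloads that ever occur should overlap pairwise. To use limited storage well, the contents of the nodes should keep changing. We meet both demands by embedding the product-matrix code in a large family of possible downloads, any two of which overlap. When $d$ is large enough, a replacement node can always find a member of the family that its helpers are able to supply. We also sharpen (1), and the two results together give the secrecy capacity for every $\ell$ when the repair degree is large.

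Section II gives the model, and Section III states the problem and our results. Section IV examines two natural classes of codes that fall short of the capacity. Section V proves the upper bound, Section VI constructs the codes, and Section VII concludes.

## II. Model

### A. Distributed Storage System

We use the model of [3], with $1\le\ell<k\le d\le n-1$. A source holds a uniformly distributed file $S$ and private random keys. It loads $n$ storage nodes $v_1,\dots,v_n$, one in each of $n$ *positions*, and then leaves.

Nodes fail one at a time. After the $t$-th failure, a node $v_{n+t}$ takes the vacant position and contacts $d$ active nodes, its *helpers*. Each helper sends a function of its stored data, of entropy at most $\beta$. We write $D_i$ for the download of $v_i$ and $C_i$ for its stored data. Here $C_i$ is a function of $D_i$ and $H(C_i)\le\alpha$. For the initial nodes, $D_i=C_i$.

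### B. Flow Graph Representation

A finite sequence of failed nodes and helper sets is called a *history*. Each history defines an information flow graph [1], with an edge of capacity $\alpha$ inside each node and an edge of capacity $\beta$ from each helper to the node it helps.

A code must work for every history, of any length. The functions used in a repair may be nonlinear, and may depend on the history up to and including that repair. They are public, and, as in [1], [3], their description is not charged to $\alpha$ or $\beta$.

### C. Eavesdropper Model

A passive eavesdropper, Eve, knows the code and the history. She selects a set $E$ of at most $\ell$ nodes among $v_1,v_2,\dots$ and observes $D_E=(D_i)_{v_i\in E}$. Her nodes need not be active at the same time, and several of them may occupy the same position.

## III. Problem Statement and Results

### A. Secrecy Capacity

A code is *secure* if, in every history,
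$$H(S\mid C_B)=0\quad\text{and}\quad H(S\mid D_E)=H(S)\tag{2}$$
for every set $B$ of $k$ simultaneously active nodes and every set $E$ of at most $\ell$ nodes.

For $\alpha,\beta>0$, the secrecy capacity $C_s(\alpha,\beta)$ is the supremum of $H(S)$ over secure codes. The size of a unit is not fixed in advance, so symbols may be split. Thus $C_s$ is nondecreasing in each argument and scales linearly with $(\alpha,\beta)$.

### B. Results

Put $r=d-k+1$ and
$$F(\alpha,\beta)=\sum_{i=\ell+1}^{k}\min\{(d-i+1)\beta,\ \alpha-\ell\beta\}.$$
Write $\lfloor r^2/4\rfloor=s_0d+e$ with integers $s_0\ge0$ and $0\le e<d$, and define
$$\sigma_1=\left\lfloor\frac{(k-\ell)r}{r+\ell}\right\rfloor,\qquad \sigma_2=s_0+\frac en .$$

**Theorem 1 (Upper Bound).**

(a) If $\alpha\ge(d-\sigma_1)\beta$, then $C_s(\alpha,\beta)\le F(\alpha,\beta)$.

(b) If $r\ge\ell(k-\ell-1)$, then $C_s(\alpha,\beta)\le (k-\ell)r\alpha/(r+\ell)$ for all $\alpha$ and $\beta$.

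Within its range, the bound in (a) is strictly smaller than (1) whenever $\alpha<d\beta$, as the term $i=\ell+1$ shows. Our main construction attains it.

**Theorem 2 (Achievability).** If $k<d$ and $\alpha\ge(d-\min\{\sigma_2,k-\ell\})\beta$, then $C_s(\alpha,\beta)\ge F(\alpha,\beta)$.

Combining the two theorems gives the capacity.

**Theorem 3 (Secrecy Capacity).** Let $1\le\ell<k<d\le n-1$.

(a) If $\alpha\ge(d-\min\{\sigma_1,\sigma_2\})\beta$, then $C_s(\alpha,\beta)=F(\alpha,\beta)$. In particular, this holds if $d\ge6k$ and $\alpha\ge(d-\lfloor5(k-\ell)/6\rfloor)\beta$.

(b) Suppose that
$$r\ge\ell(k-\ell-1)\quad\text{and}\quad r^2\ge4d(k-\ell-1).\tag{3}$$
Then, for all $\alpha$ and $\beta$,
$$C_s(\alpha,\beta)=\sum_{i=\ell+1}^{k}\min\{(d-i+1)\beta^*,\ \alpha-\ell\beta^*\},\qquad \beta^*=\min\Big\{\beta,\ \frac{\alpha}{r+\ell}\Big\}.$$
Condition (3) holds for every $\ell$ if $d\ge\max\{6k,(k+1)^2/4\}$.

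In effect, each node gives up $\ell\beta^*$ units of storage to cover the messages it may send to Eve. Under (3), bandwidth beyond $\alpha/(r+\ell)$ per helper brings no gain.

We will use a second form of $F$. Let $x^+=\max\{x,0\}$. If $\alpha=(d-\sigma)\beta$, the $i$-th term of $F/\beta$ is $(d-i+1)-(\sigma+\ell-i+1)^+$. Hence, for $0\le\sigma\le k-\ell$,
$$\frac{F(\alpha,\beta)}{\beta}=\sum_{i=1}^{k}\big[(d-i+1)-(\sigma-i+1)^+\big]-\sum_{i=1}^{\ell}(d-i+1).\tag{4}$$

## IV. Special Cases

The system with $(n,k,d,\ell)=(10,4,9,2)$ satisfies (3), so Theorem 3 gives
$$C_s(\alpha,\beta)=\min\{13\beta,\ \alpha+4\beta,\ 3\alpha/2\}.$$
We compare $C_s(8,1)=12$ with two familiar approaches.

### A. Systems Using Exact Repair

Let $T=\sum_{i=\ell+1}^k(d-i+1)$. Shao, Liu, Tian and Shen [11, Theorem 1] proved that if $T\le d+\sqrt{d\ell}$, then the secrecy capacity under exact repair is $T\min\{\beta,\alpha/d\}$. In our example $T=13\le9+\sqrt{18}$, which gives $104/9<12$.

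Exact repair has been favored for secrecy because repeated repairs of one position need not reveal anything new [5]. The example shows that it can nevertheless lose capacity against an eavesdropper who observes several repairs.

### B. Systems Using Random Network Coding

The first sum in (4) equals $\sum_{i=1}^k\min\{d-i+1,\alpha/\beta\}$. Multiplied by $\beta$, it is the rank that random network coding delivers to a data collector [1]. Eve sees at most $\ell d\beta$ symbols, and a rank-metric outer code [14] secures the difference. In the example this is $29-18=11$.

By (4), this count falls short of $F$ by $\binom\ell2\beta$, that is, by $\beta$ for each pair of compromised nodes. Two downloads do overlap if one of the two nodes helped to create the other. Our code provides the same overlap for every pair.

## V. Upper Bound on Secrecy Capacity

We subtract from a node's storage the entropy that it sends to Eve, as in [7], [8]. We then compare that entropy with the entropy of its later messages, as in [11], [12]. The latter papers use the node symmetry available under exact repair. We use an average over time instead.

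**Lemma 1.** Let $1\le c\le k-\ell$ and $j=k-\ell-c$ be integers. For every secure code there is $b\in[0,\beta]$ such that
$$H(S)\le j(\alpha-\ell b)+crb+\binom c2\beta.\tag{5}$$
If $c=1$, the same $b$ also satisfies
$$H(S)\le(k-\ell)(\alpha-\ell b).\tag{6}$$

*Proof.* Let the first $\ell+c$ positions fail in cyclic order indefinitely. Fix a set $\mathcal P$ of $d+1-\ell-c=r+j$ other nodes, which never fail. Each replacement node is helped by $\mathcal P$ and by the other $\ell+c-1$ cycling positions.

Let $Q_{h,t}$ be the message from $h\in\mathcal P$ to $v_{n+t}$. Omitting nonpositive time indices, put
$$b_{h,t}=H(Q_{h,t}\mid Q_{h,t-\ell},\dots,Q_{h,t-1})\in[0,\beta],\qquad b_t=\frac1{|\mathcal P|}\sum_{h\in\mathcal P}b_{h,t}.$$

Fix $t\ge0$ and let $E=\{v_{n+t+1},\dots,v_{n+t+\ell}\}$. The messages of $h\in\mathcal P$ are functions of $C_h$, so
$$H(C_h\mid D_E)\le H(C_h)-H(Q_{h,t+1},\dots,Q_{h,t+\ell})\le\alpha-\sum_{i=1}^{\ell}b_{h,t+i}.\tag{7}$$
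The last step uses the chain rule and the fact that conditioning reduces entropy.

Let $A\subset\mathcal P$ have $j$ elements. A data collector may contact $A$ and $v_{n+t+1},\dots,v_{n+t+\ell+c}$. By (2),
$$H(S)=H(S\mid D_E)\le\sum_{h\in A}H(C_h\mid D_E)+\sum_{i=1}^{c}H(D_{n+t+\ell+i}\mid C_A,D_{n+t+1},\dots,D_{n+t+\ell+i-1}).$$

Consider the $i$-th term of the last sum. The messages from $A$ and from $v_{n+t+1},\dots,v_{n+t+\ell+i-1}$ are determined by the conditioning. Each of the other $c-i$ cycling helpers contributes at most $\beta$. Each of the $r$ nodes $h\in\mathcal P\setminus A$ contributes at most $b_{h,t+\ell+i}$, because its previous $\ell$ messages are part of the conditioning. Using (7) and averaging over $A$ gives
$$H(S)\le j\alpha-j\sum_{i=1}^{\ell}b_{t+i}+r\sum_{i=1}^{c}b_{t+\ell+i}+\binom c2\beta.\tag{8}$$

If $c=1$, then $|\mathcal P|\ge k-\ell$. A data collector may then also contact $E$ and any $k-\ell$ nodes of $\mathcal P$. In the same way, (2) and (7) give
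$$H(S)\le(k-\ell)\Big(\alpha-\sum_{i=1}^{\ell}b_{t+i}\Big).\tag{9}$$

Let $b$ be a limit point of $\tau^{-1}\sum_{t=1}^{\tau}b_t$ as $\tau\to\infty$. Since $b_t$ is bounded, a fixed shift of the index changes this average by $O(1/\tau)$. Averaging (8) and (9) over $0\le t<\tau$ and passing to the limit along a subsequence proves (5) and (6). ∎

*Proof of Theorem 1.* (a) Let $j=\lceil(d-\alpha/\beta)^+\rceil$ and $c=k-\ell-j$. Since $j\le\sigma_1$, we have $c\ge1$ and $cr\ge j\ell$. The right side of (5) is therefore nondecreasing in $b$, and
$$H(S)\le j(\alpha-\ell\beta)+\Big(cr+\binom c2\Big)\beta=j(\alpha-\ell\beta)+\sum_{i=\ell+j+1}^{k}(d-i+1)\beta.$$
By the choice of $j$, this equals $F(\alpha,\beta)$.

(b) Take $c=1$ and $j=k-\ell-1$. The right side of (5) is nondecreasing in $b$, because $r\ge j\ell$. The right side of (6) is decreasing in $b$. At $b=\alpha/(r+\ell)$ both equal $(k-\ell)r\alpha/(r+\ell)$, so their minimum never exceeds this value. ∎

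## VI. Secrecy Capacity with Limited Storage

### A. Example

We first outline the code for $k=4$, $d=9$, $\ell=2$, $\alpha=8$ and $\beta=1$. An outer code maps $12$ file symbols and $17$ keys to $33$ symbols. Of these, $21$ are the coefficients of an alternating polynomial $Y(x,y)$ of degree at most $6$ in each variable. The other $12$ are the coefficients of a vector $Z(y)$ of three cubic polynomials.

A node $u$ has a public point $x_u$ and a public vector $g_u(y)$ of three cubic polynomials. During its repair it learns
$$Y(x_u,y)-g_u(y)\cdot Z(y)\qquad\text{and}\qquad Z(x_u),$$
which amount to $9$ symbols, and it keeps $8$. Whatever $g_u$ and $g_v$ are, the symbol
$$Y(x_u,x_v)-g_u(x_v)\cdot Z(x_v)+g_v(x_u)\cdot Z(x_u)$$
can be computed from the download of $u$, and also from that of $v$. This overlap limits Eve to $17$ independent symbols.

A helper $v$ has discarded one symbol, so it can send the common symbol only if $g_u$ satisfies one linear equation. The nine helpers impose nine equations, and $g_u$ has nine nonconstant coefficients with which to solve them. With a suitable choice of the discarded symbols, any four active nodes hold at least $29$ independent symbols, enough to recover the file and the keys.

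### B. Code Construction

Assume $k<d$. Put $f=\lfloor r/2\rfloor\ge1$ and $m=\lceil r/2\rceil<d$, so that
$$k+m+f=d+1,\qquad fm=\lfloor r^2/4\rfloor.$$
Let $\nu_t(x)=(1,x,\dots,x^{t-1})$ and $\rho(x)=(x^{k+m},\dots,x^d)$. Thus $\nu_{d+1}(x)=(\nu_{k+m}(x),\rho(x))$.

Fix a prime $q>fn2^n$ with $q\equiv1\pmod f$. Let $\mathcal X$ be the set of nonzero $f$-th powers in $\mathbb F_q$. Then $|\mathcal X|\ge n2^n$, and each element of $\mathcal X$ has $f$ distinct $f$-th roots.

Assign to each position an integer *deficit* between $0$ and $f$. Call the assignment *admissible* if the deficits of any $d$ positions sum to at most $fm$. Write $s_u$ for the deficit of the position of node $u$. For each admissible assignment we build an inner code in which every helper sends one symbol and node $u$ stores $d-s_u$ symbols.

**1) Labels and views.** The input of the inner code is a polynomial
$$Y(x,y)=\sum_{0\le i<j<k+m}Y_{ij}(x^iy^j-x^jy^i)$$
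and a vector $Z(y)$ of $f$ polynomials of degree less than $k$. Together they have $N=\binom{k+m}2+kf$ coefficients, which lie in an extension field of $\mathbb F_q$. Every stored or transmitted symbol is an $\mathbb F_q$-linear form in these coefficients. *Rank* always refers to these forms.

A *label* $u$ is a pair $(x_u,g_u)$, where $x_u\in\mathbb F_q$ and $g_u(y)$ is a vector of $f$ polynomials over $\mathbb F_q$ of degree at most $m$. The polynomial
$$P_u(y)=Y(x_u,y)-g_u(y)\cdot Z(y)$$
has degree less than $k+m$. The *view* of $u$ is the vector $\theta_u$ of length $d+1$ consisting of the $k+m$ coefficients of $P_u$, followed by $Z(x_u)$.

Put $a_v(y)=(\nu_{k+m}(x_v),g_v(y))$. For any labels $u$ and $v$, define
$$X_{uv}=a_v(x_u)\cdot\theta_u=Y(x_u,x_v)-g_u(x_v)\cdot Z(x_v)+g_v(x_u)\cdot Z(x_u).$$
Then
$$X_{uv}=-X_{vu},\qquad X_{uu}=0.\tag{10}$$

If every $g_u$ is the constant $\rho(x_u)$, this is the minimum-bandwidth product-matrix code of [6], with an alternating matrix in place of a symmetric one. The new feature is that $g_u$ may depend on $y$.

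**Lemma 2.** The views of any $t\le k$ labels have joint rank at most $\sum_{i=1}^t(d-i+1)$. Equality holds if $t=k$ and the $k$ points are distinct.

*Proof.* Let the labels be $u_1,\dots,u_t$, and suppose first that their points are distinct. The vectors $a_{u_1}(x_{u_i}),\dots,a_{u_i}(x_{u_i})$ are independent, since their first $k+m$ coordinates form a Vandermonde matrix. By (10), their inner products with $\theta_{u_i}$ lie in the span of the earlier views. So $\theta_{u_i}$ adds at most $d+1-i$ to the rank.

For arbitrary points, keep the $g_{u_i}$ fixed and replace the points by independent indeterminates. The argument above applies over the resulting field of rational functions. The coefficient matrix of the views has polynomial entries, and all its minors of order greater than the claimed bound vanish identically. They therefore vanish at the given points.

Finally, let $t=k$ and let the points be distinct. If all $k$ views vanish, then each entry of $Z$ has $k$ roots, so $Z=0$. The remaining condition is that the $k$ independent vectors $\nu_{k+m}(x_{u_i})$ lie in the radical of the alternating form defined by $Y$. Such forms are the alternating forms on a quotient of dimension $m$, a space of dimension $\binom m2$. The rank is therefore
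$$N-\binom m2=kr+\binom k2=\sum_{i=1}^k(d-i+1).\qquad∎$$

**2) Storage.** Each node receives a label when it joins and keeps it until it fails. We identify nodes with their labels and maintain the following invariant.

> (I) The active nodes have distinct points in $\mathcal X$, and each satisfies $g_v(0)=\rho(x_v)$.

The initial nodes receive any distinct points in $\mathcal X$ and the constant vectors $g_v=\rho(x_v)$. They are regarded as joining together.

Suppose node $u$ has just joined, and write $s=s_u$. Choose $s$ distinct $f$-th roots $z$ of $x_u$. Let $V_u$ be the $s\times f$ matrix with rows $\nu_f(z)$, which has rank $s$. For $\lambda_u\in\mathbb F_q$, define a linear map $\Pi_u:\mathbb F_q^{d+1}\to\mathbb F_q^{s}$ by requiring that
$$\Pi_u\big(\nu_{k+m}(y),w\big)=\lambda_u(y-x_u)\,\nu_s(y)+V_u\big(w-g_u(x_u)\big)\tag{11}$$
identically in $y$ and $w\in\mathbb F_q^f$. Such a map exists because the right side has degree at most $s<k+m$ in $y$. Its last $f$ columns form $V_u$, so it has rank $s$. Also $\Pi_ua_u(x_u)=0$.

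We choose $\lambda_u$ so that the following property holds.

> (G) For any set of at most $s_u$ other nodes $v$ that are active when $u$ joins, the vectors $\Pi_ua_v(x_u)$ are linearly independent.

It suffices to consider sets of exactly $s$ nodes. By (11), the determinant for such a set is a polynomial of degree $s$ in $\lambda_u$. Its leading coefficient is $\prod_v(x_v-x_u)$ times a Vandermonde determinant, and is nonzero by (I). At most $s\binom{n-1}{s}<q$ values of $\lambda_u$ are thus excluded.

Node $u$ stores just enough to compute $a\cdot\theta_u$ for every $a\in\ker\Pi_u$. This kernel has dimension $d+1-s_u$. It contains the nonzero vector $a_u(x_u)$, for which the value is $0$ by (10). Hence $d-s_u$ symbols suffice. The source supplies these symbols to the initial nodes.

**3) Repair.** Helper $v$ can send $X_{vu}=a_u(x_v)\cdot\theta_v$ to a new node $u$ provided that $\Pi_va_u(x_v)=0$.

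**Lemma 3.** Suppose that the $n-1$ surviving nodes satisfy (I), and let $\mathcal H$ be any $d$ of them. There is a label $u$ such that:

(i) the surviving nodes together with $u$ satisfy (I);

(ii) $\Pi_va_u(x_v)=0$ for every $v\in\mathcal H$;

(iii) the $d+1$ vectors $a_v(x_u)$, $v\in\mathcal H\cup\{u\}$, are linearly independent.

*Proof.* We seek a label of the form $x_u=x$ and $g_u(y)=\rho(x)+y\,\tilde g(y)$, where $\tilde g=(\tilde g_0,\dots,\tilde g_{f-1})$ has degree less than $m$. Then $g_u(0)=\rho(x_u)$ and
$$a_u(y)=\nu_{d+1}(x)+(0,\ y\,\tilde g(y)).$$
Condition (ii) becomes
$$V_v\,\tilde g(x_v)=-x_v^{-1}\,\Pi_v\nu_{d+1}(x),\qquad v\in\mathcal H.\tag{12}$$

The standard decomposition $G(z)=\sum_{i=0}^{f-1}z^i\tilde g_i(z^f)$ identifies the vectors $\tilde g$ with the polynomials $G$ of degree less than $fm$. The entries of $V_v\tilde g(x_v)$ are the values of $G$ at the $s_v$ chosen roots of $x_v$. Roots belonging to different helpers are distinct, by (I). Thus (12) prescribes $G$ at $\sum_{v\in\mathcal H}s_v\le fm$ distinct points.

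Take $G$ to be the Lagrange interpolant, or $G=0$ if there are no conditions. Then (ii) holds for every $x$. The interpolation points do not depend on $x$, so the coefficients of $\tilde g$ are polynomials in $x$ of degree at most $d$.

Let $\Delta(x)$ be the determinant of the matrix with rows $a_v(x)$, $v\in\mathcal H$, and $a_u(x)$. It is a polynomial in $x$ of degree at most $dm+d+m<n^2$. At $x=0$, invariant (I) shows that the rows are $\nu_{d+1}(x_v)$, $v\in\mathcal H$, and $\nu_{d+1}(0)$. They form a Vandermonde matrix on distinct points, so $\Delta(0)\ne0$.

Since $|\mathcal X|\ge n^2+n$, some $x\in\mathcal X$ is neither a root of $\Delta$ nor the point of a surviving node. This choice gives (i) and (iii). ∎

The replacement node takes the label given by Lemma 3. By (ii), each helper $v$ can send $X_{vu}$. By (10), the new node then knows $a_v(x_u)\cdot\theta_u$ for all $v\in\mathcal H\cup\{u\}$. By (iii) it recovers $\theta_u$, and it stores the symbols specified in step 2.

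Invariant (I) is preserved, so repair can continue indefinitely over the same field. Every choice depends only on the past and present failures and helper sets, and not on the data. The download of every node lies in the span of its view.

**4) Reconstruction.**

**Lemma 4.** Let $u_1,\dots,u_k$ be simultaneously active nodes, listed in order of joining, with ties broken by position. Their stored symbols have rank at least
$$\sum_{i=1}^k\big[(d-i+1)-(s_{u_i}-i+1)^+\big].$$

*Proof.* Let $\mathcal W_0$ be the span of the stored symbols of all $k$ nodes. Let $\mathcal W_i$ be the span of $\mathcal W_0$ and the entries of $\theta_{u_1},\dots,\theta_{u_i}$. By Lemma 2, $\dim\mathcal W_k=\sum_{i=1}^k(d-i+1)$.

Fix $i$ and write $u=u_i$. The space $\mathcal W_{i-1}$ contains $a\cdot\theta_u$ for all $a\in\ker\Pi_u$. By (10), it also contains $a_v(x_u)\cdot\theta_u$ for $v=u_1,\dots,u_{i-1}$.

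These $i-1$ nodes were active when $u$ joined. By (G), their vectors $a_v(x_u)$ together with $\ker\Pi_u$ span a subspace of codimension $(s_u-i+1)^+$ in $\mathbb F_q^{d+1}$. Hence $\dim\mathcal W_i-\dim\mathcal W_{i-1}\le(s_u-i+1)^+$. Summing over $i$ proves the lemma. ∎

### C. Proofs of Theorems 2 and 3

We now add a Gabidulin outer code, following [14] and [7]. We use the classical fact [15, Lemma 3.51] that if $\eta_1,\dots,\eta_t$ lie in an extension of $\mathbb F_q$ and are linearly independent over $\mathbb F_q$, then the Moore matrix $(\eta_j^{q^{i-1}})_{1\le i,j\le t}$ is invertible.

*Proof of Theorem 2.* Since $F$ is constant in $\alpha$ for $\alpha\ge d\beta$, we may assume that $\alpha=(d-\sigma)\beta$ with $0\le\sigma\le\min\{\sigma_2,k-\ell\}$. Suppose first that $\sigma$ is rational, and let $s=\lfloor\sigma\rfloor\le s_0$. Note that $s_0<f$, because $ds_0\le fm<fd$.

The constant assignment $s$ is admissible. If $s<s_0$, so is the constant assignment $s+1$. If $s=s_0$, so are the $n$ cyclic shifts of an assignment with $s+1$ in $e$ positions and $s$ elsewhere. In either case, repeating these assignments in suitable proportions gives a list of $J$ admissible assignments, with values in $\{s,s+1\}$, in which every position has average deficit $\sigma$.

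Run the $J$ corresponding inner codes in parallel, on separate inputs. Each node stores $J(d-\sigma)$ symbols, and each helper sends $J$ symbols. For each integer $i$, the function $x\mapsto(x-i+1)^+$ is affine on $[s,s+1]$. So, by Lemma 4, every data collector obtains rank at least
$$M=J\sum_{i=1}^k\big[(d-i+1)-(\sigma-i+1)^+\big].$$
By Lemma 2, the downloads of any $\ell$ nodes, at any times, have rank at most
$$\mu=J\sum_{i=1}^{\ell}(d-i+1).$$
By (4), $M-\mu=JF(\alpha,\beta)/\beta$, which is positive because $\alpha-\ell\beta\ge(d-k)\beta$.

Let $\omega_1,\dots,\omega_{JN}$ be a basis of $\mathbb K=\mathbb F_{q^{JN}}$ over $\mathbb F_q$. Let the file be $S=(S_1,\dots,S_{M-\mu})\in\mathbb K^{M-\mu}$, and let $K_1,\dots,K_\mu\in\mathbb K$ be independent uniform keys. Form
$$\Phi(z)=\sum_{i=1}^{\mu}K_i\,z^{q^{i-1}}+\sum_{i=1}^{M-\mu}S_i\,z^{q^{\mu+i-1}},$$
and use $\Phi(\omega_1),\dots,\Phi(\omega_{JN})$ as the inputs of the inner codes. The map $\Phi$ is $\mathbb F_q$-linear. Observing forms of rank $t$ is therefore equivalent to observing $\Phi$ at $t$ known points that are independent over $\mathbb F_q$.

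A data collector has at least $M$ such values. It inverts a Moore matrix and recovers every coefficient of $\Phi$, including the file.

Eve has $t\le\mu$ such values. For any fixed $S$ and $K_{t+1},\dots,K_\mu$, they are an invertible affine function of $(K_1,\dots,K_t)$. They are thus uniform on $\mathbb K^t$ and independent of $S$. Hence (2) holds, and rescaling the unit gives $C_s(\alpha,\beta)\ge F(\alpha,\beta)$.

For irrational $\sigma$, let rational $\sigma'$ increase to $\sigma$, and put $\beta'=\alpha/(d-\sigma')<\beta$. Then
$$C_s(\alpha,\beta)\ge C_s(\alpha,\beta')\ge F(\alpha,\beta')\to F(\alpha,\beta).\qquad∎$$

*Proof of Theorem 3.* (a) Since $\sigma_1<k-\ell$, the first claim follows from Theorems 1(a) and 2. If $d\ge6k$, then $r^2>(d-k)^2\ge4dk$, so $\sigma_2\ge k>\sigma_1$. Also $r>5\ell$, so $\sigma_1\ge\lfloor5(k-\ell)/6\rfloor$.

(b) The two inequalities in (3) give $\sigma_1=k-\ell-1$ and $\sigma_2\ge k-\ell-1$. Since $d-(k-\ell-1)=r+\ell$, part (a) settles the case $\alpha\ge(r+\ell)\beta$.

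Otherwise $\beta^*=\alpha/(r+\ell)<\beta$, and
$$C_s(\alpha,\beta)\ge C_s(\alpha,\beta^*)=F(\alpha,\beta^*)=(k-\ell)r\beta^*.$$
This matches Theorem 1(b).

Finally, $d\ge6k$ implies the second inequality in (3), as shown above. If $d\ge(k+1)^2/4$, then $r\ge(k-1)^2/4+1>\ell(k-\ell-1)$, which gives the first. ∎

## VII. Conclusion

We determined the secrecy capacity of distributed storage under functional repair, for any number of compromised nodes and all storage and bandwidth values, when $d\ge\max\{6k,(k+1)^2/4\}$. For other $d>k$ we determined it in the ranges given in Theorem 3. The codes let the stored data change at every repair while keeping all downloads pairwise overlapping.

The problem posed in [3] remains open in general for smaller repair degrees. Our construction saves at most about $r^2\beta/(4d)$ units of storage per node, and so gives nothing new when $k=d$. Our converse bounds $\binom c2$ of the messages in (5) only by $\beta$, which is why the first condition in (3) is needed when storage is scarce. The fields we use are also large, and it would be useful to reach the same rates over small ones.

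## References

[1] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010.

[2] Y. Wu, "Existence and construction of capacity-achieving network codes for distributed storage," *IEEE J. Sel. Areas Commun.*, vol. 28, no. 2, 2010.

[3] S. Pawar, S. El Rouayheb, and K. Ramchandran, "On secure distributed data storage under repair dynamics," in *Proc. IEEE ISIT*, 2010; arXiv:1003.0488.

[4] S. Pawar, S. El Rouayheb, and K. Ramchandran, "Securing dynamic distributed storage systems against eavesdropping and adversarial attacks," arXiv:1009.2556, 2010.

[5] N. B. Shah, K. V. Rashmi, and P. V. Kumar, "Information-theoretically secure regenerating codes for distributed storage," in *Proc. IEEE GLOBECOM*, 2011; arXiv:1107.5279.

[6] K. V. Rashmi, N. B. Shah, and P. V. Kumar, "Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

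[7] A. S. Rawat, O. O. Koyluoglu, N. Silberstein, and S. Vishwanath, "Optimal locally repairable and secure codes for distributed storage systems," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, 2014.

[8] S. Goparaju, S. El Rouayheb, R. Calderbank, and H. V. Poor, "Data secrecy in distributed storage systems under exact repair," arXiv:1304.3156, 2013.

[9] V. A. Rameshwar and N. Kashyap, "Achieving secrecy capacity of minimum storage regenerating codes for all feasible $(n,k,d)$ parameter values," arXiv:1902.09865, 2019.

[10] R. Tandon, S. Amuru, T. C. Clancy, and R. M. Buehrer, "Towards optimal secure distributed storage systems with exact repair," arXiv:1310.0054, 2013.

[11] S. Shao, T. Liu, C. Tian, and C. Shen, "On the tradeoff region of secure exact-repair regenerating codes," arXiv:1701.03023, 2017.

[12] F. Ye, S. Liu, K. W. Shum, and R. W. Yeung, "On secure exact-repair regenerating codes with a single Pareto optimal point," arXiv:1805.02989, 2018.

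[13] A. Elmahdy, M. Kleckler, and S. Mohajer, "Secure determinant codes for distributed storage systems," arXiv:2201.00313, 2022.

[14] D. Silva and F. R. Kschischang, "Security for wiretap networks via rank-metric codes," in *Proc. IEEE ISIT*, 2008.

[15] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed. Cambridge University Press, 1997.
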